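\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30truemm]{geometry}

\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\CQ}{\mathrm{CQ}}
\newcommand{\Cl}{\mathrm{C}}
\newcommand{\EC}{\mathrm{EC}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[The gap between classical and quantum private mechanisms]{A short proof of the gap between classical and quantum mechanisms under local differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\CQ_n(\epsilon)$ be the set of $\epsilon$-differentially private $n$-tuples of density matrices, and $\EC_n(\epsilon)$ the subset of those that can be prepared from the output of a classical $\epsilon$-differentially private mechanism. Yoshida proved that the two sets differ for $n\ge3$, and bounded from above and below the infimum of the $\epsilon'$ with $\CQ_n(\epsilon)\subset\EC_n(\epsilon')$. We give a short elementary proof. Applying one linear functional to one explicit tuple, we show that the inclusion forces $\cosh\epsilon'-1\ge(n-1)(\cosh\epsilon-1)$. This inequality implies Yoshida's lower bound for all $n$ and $\epsilon$, and shows that his upper bound is asymptotically sharp as $\epsilon\to\infty$.
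\end{abstract}

\maketitle

\section{Introduction}

A person holding a private value $i\in\{1,\ldots,n\}$ can protect it by releasing a random answer whose distribution depends only weakly on $i$ \cite{Warner,Duchi}. The person could also release a quantum state that depends only weakly on $i$. For $n=2$ the second option brings nothing new \cite{YH}. Yoshida \cite{Y1} showed that it does for $n\ge3$, and estimated how much privacy is lost when a quantum mechanism is reproduced by a classical one. The purpose of this paper is to simplify the proof of that result.

\vskip1ex
\textbf{Differential privacy.}---%
Throughout, $n\ge2$ is an integer and $\epsilon,\epsilon'>0$. We write $\Cl_n(\epsilon)$ for the set of tuples $(p_i)_{i=1}^n$ of probability vectors with $p_i\le e^\epsilon p_j$ entrywise for all $i,j$. We write $\CQ_n(\epsilon)$ for the set of tuples $(\rho_i)_{i=1}^n$ of density matrices with $\rho_i\le e^\epsilon\rho_j$ in the positive semi-definite order for all $i,j$. In both cases every finite dimension is allowed.

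\vskip1ex
\textbf{Essentially classical elements.}---%
The set $\EC_n(\epsilon)\subset\CQ_n(\epsilon)$ consists of the tuples $(\Lambda(\diag p_i))_{i=1}^n$, where $(p_i)_{i=1}^n\in\Cl_n(\epsilon)$ and $\Lambda$ is a completely positive trace-preserving (CPTP) map. Equivalently, it consists of the tuples
\begin{equation}\label{mix}
\rho_i=\sum_l p_i(l)\sigma_l\qquad(i=1,\ldots,n)
\end{equation}
with $(p_i)_{i=1}^n\in\Cl_n(\epsilon)$ and density matrices $\sigma_l$. Indeed, given $\Lambda$, take $\sigma_l=\Lambda(\diag e_l)$, where $e_l$ is the $l$th standard basis vector. Given the $\sigma_l$, take $\Lambda(A)=\sum_l A_{ll}\sigma_l$.

\vskip1ex
\textbf{Main results.}---%
The following three statements are Theorems~1.6 and~1.7 and Corollary~1.8 of \cite{Y1}.

\begin{theorem}[Yoshida]\label{upper}
If $e^{\epsilon'}-1=(n-1)(e^\epsilon-1)$, then $\CQ_n(\epsilon)\subset\EC_n(\epsilon')$.
\end{theorem}

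\begin{theorem}[Yoshida]\label{lower}
If $\CQ_n(\epsilon)\subset\EC_n(\epsilon')$, then
\[
\frac{e^{\epsilon'}-1}{e^\epsilon-1}\ge F_n(e^\epsilon-1).
\]
Here $F_n(x)$ is the minimum of $f_{n,k}(x)$ over the integers $1\le k\le n/2$ with $x<g_n(k)$, where
\begin{gather*}
g_n(1)=\infty,\qquad g_n(k)=\frac{2}{k-1}\bigl(\sqrt{(n-1)(n-k)}+n-k\bigr)\quad(k\ge2),\\
a_{n,k}(x)=k\Bigl(\frac{n-k}{n-1}(x+2)^2-x^2\Bigr),\\
f_{n,k}(x)=\frac{(n+2k)x+\sqrt{(n+2k)^2x^2+8na_{n,k}(x)}}{2a_{n,k}(x)}.
\end{gather*}
\end{theorem}

\begin{corollary}[Yoshida]\label{neq}
If $n\ge3$, then $\EC_n(\epsilon)\ne\CQ_n(\epsilon)$.
\end{corollary}

The difficulty lies in Theorem~\ref{lower}. We obtain it from a stronger statement that is easier to prove.

\begin{theorem}\label{main}
If $\CQ_n(\epsilon)\subset\EC_n(\epsilon')$, then
\[
\cosh\epsilon'-1\ge(n-1)(\cosh\epsilon-1).
\]
\end{theorem}

Corollary~\ref{neq} follows at once, since this inequality fails for $\epsilon'=\epsilon$ and $n\ge3$. For the infimum $\epsilon_{\inf}$ of all $\epsilon'$ with $\CQ_n(\epsilon)\subset\EC_n(\epsilon')$, we also obtain
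\begin{equation}\label{bounds}
\max\bigl\{\sqrt{n-1},\ (n-1)(1-e^{-\epsilon})\bigr\}\le\frac{e^{\epsilon_{\inf}}-1}{e^\epsilon-1}\le n-1.
\end{equation}
In comparison, $F_n(0)<\sqrt2$ and $F_n(x)\to(n+2)/4$ as $x\to\infty$.

\vskip1ex
\textbf{Relation to earlier work.}---%
In \cite{Y1}, Theorem~\ref{lower} is deduced from the exact solutions of two optimization problems for the right logarithmic derivative (RLD) Fisher information. That argument uses the data processing inequality, the linear programming reduction of Kairouz, Oh and Viswanath \cite{KOV}, and a limit along a degenerating family of quantum states. Our proof of Theorem~\ref{lower} uses none of these. It consists of two norm computations for a regular simplex and one trace inequality, and relies on no cited result. Theorem~\ref{upper} already has an easy proof in \cite{Y1}, which we only condense.

The states we use are of a known kind. They are noisy versions of projections forming an equi-isoclinic tight fusion frame of Radon--Hurwitz type \cite{FGI}. Private mechanisms built from equi-isoclinic tight fusion frames were introduced by Yoshida \cite{Y2}, who extended a construction of Nam, Park, Lee and Bae \cite{Nam} in order to optimize utility functions. For $n=3$, a qubit version of our tuple already occurs in \cite[Section~6]{Y1}. The use of anticommuting matrices both as an example and as a linear test is familiar from matrix convex sets \cite{PSS} and measurement incompatibility \cite{BN}. Corollary~\ref{neq} is also akin to the theorem that the smallest and largest operator systems over a non-simplicial polyhedral cone differ \cite{FNT}. What we add is Theorem~\ref{main}, which to our knowledge is new, and its direct proof.

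\section{Another result}

The optimal values on which the original proof rests are of independent interest, so we reprove them as well. This section and Section~\ref{pf-fisher} play no part in the proofs of the results above.

For $\theta\in[0,1]$ and density matrices $\rho,\sigma$ with the same support, the RLD Fisher information is
\[
J_\theta(\rho,\sigma)=\Tr(\sigma-\rho)^2\bigl((1-\theta)\rho+\theta\sigma\bigr)^{-1},
\]
with the inverse taken on the support. Probability vectors are treated as diagonal matrices. For $\mathrm X=\Cl,\EC,\CQ$, let $M_n^{\mathrm X}$ be the supremum of $\min_{i\ne j}J_\theta(\rho_i,\rho_j)$ over $\mathrm X_n(\epsilon)$. The next statement is \cite[Theorem~2.2]{Y1} with its constants written out.

\begin{theorem}[Yoshida]\label{fisher}
Put
\[
K=\frac{(e^\epsilon-1)^2}{e^\epsilon+\theta(1-\theta)(e^\epsilon-1)^2},\qquad
L_n=\frac{(e^\epsilon+1)K}{n-1}\max_{1\le k\le n/2}\frac{k(n-k)}{ke^\epsilon+n-k}.
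\]
Then $M_n^\EC=M_n^\Cl=L_n$ and $M_n^\CQ=M_2^\Cl=K$. The value $M_n^\Cl$ is unchanged if the minimum over $i\ne j$ is replaced by the average. For $n\ge3$ we have $L_n<K$.
\end{theorem}

\section{Proof of Theorem~\ref{upper}}

\begin{proof}[Proof of Theorem~$\ref{upper}$]
Let $(\rho_i)_{i=1}^n\in\CQ_n(\epsilon)$ and $z=e^{\epsilon'}-1=(n-1)(e^\epsilon-1)$. The matrices
\[
\sigma_l=\frac1z\sum_{j\ne l}(e^\epsilon\rho_l-\rho_j)=\frac1z\Bigl((z+n)\rho_l-\sum_j\rho_j\Bigr)\qquad(l=1,\ldots,n)
\]
are density matrices by the first expression. The second gives $\sum_l\sigma_l=\sum_j\rho_j$, and hence $(z+n)\rho_i=z\sigma_i+\sum_l\sigma_l$. This is \eqref{mix} with $p_i(l)=(1+z\delta_{il})/(z+n)$, and $(p_i)_{i=1}^n\in\Cl_n(\epsilon')$.
\end{proof}

\section{Proofs of Theorems~\ref{main} and~\ref{lower}}

Let $u_1,\ldots,u_n\in\mathbb R^n$ be the vertices of a centered regular simplex:
\[
\|u_i\|=1,\qquad\langle u_i,u_j\rangle=-\frac1{n-1}\quad(i\ne j).
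\]
For example, normalize the vectors $e_i-\frac1n\sum_je_j$.

We turn vectors into matrices of order $d=2^n$ by the Jordan--Wigner construction. With $X=\bigl[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr]$ and $Z=\bigl[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\bigr]$, define the linear map
\[
\gamma(u)=\sum_{m=1}^n u(m)\,Z^{\otimes(m-1)}\otimes X\otimes I_2^{\otimes(n-m)}\qquad(u\in\mathbb R^n).
\]
The $n$ tensor products are Hermitian and traceless, square to $I$, and anticommute pairwise because $XZ=-ZX$. Therefore
\begin{equation}\label{gamma}
\Tr\gamma(u)=0,\qquad\gamma(u)^2=\|u\|^2I,\qquad-\|u\|I\le\gamma(u)\le\|u\|I.
\end{equation}

Finally, put $R(t)=(1+n/t)^{-1/2}$ for $t>0$. This function is strictly increasing and takes values in $(0,1)$. The first lemma concerns quantum mechanisms and the second classical ones.

\begin{lemma}\label{quantum}
Let $c=\cosh\epsilon-1$ and $r=R((n-1)c)$. The matrices
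\[
\rho_i=\frac{I+r\gamma(u_i)}{d}\qquad(i=1,\ldots,n)
\]
form an element of $\CQ_n(\epsilon)$.
\end{lemma}

\begin{proof}
They are density matrices by \eqref{gamma} and $r<1$. Since $(e^\epsilon-1)^2=2ce^\epsilon$, we have for $i\ne j$
\[
\|e^\epsilon u_j-u_i\|^2=(e^\epsilon-1)^2+\frac{2ne^\epsilon}{n-1}
=(e^\epsilon-1)^2\Bigl(1+\frac{n}{(n-1)c}\Bigr)=\frac{(e^\epsilon-1)^2}{r^2}.
\]
By \eqref{gamma}, $d(e^\epsilon\rho_j-\rho_i)=(e^\epsilon-1)I+r\gamma(e^\epsilon u_j-u_i)\ge0$.
\end{proof}

\begin{lemma}\label{classical}
Let $c'=\cosh\epsilon'-1$. If numbers $v_1,\ldots,v_n\ge0$ satisfy $v_i\le e^{\epsilon'}v_j$ for all $i,j$, then
\[
\Bigl\|\sum_iv_iu_i\Bigr\|\le R(c')\sum_iv_i.
\]
\end{lemma}

\begin{proof}
Expanding $(e^{\epsilon'}v_i-v_j)(e^{\epsilon'}v_j-v_i)\ge0$ gives $(v_i-v_j)^2\le2c'v_iv_j$. Put $N=\|\sum_iv_iu_i\|$ and $P=\frac2{n-1}\sum_{i<j}v_iv_j$. Then
\[
N^2=\sum_iv_i^2-P=\frac1{n-1}\sum_{i<j}(v_i-v_j)^2\le c'P,
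\]
and so $(\sum_iv_i)^2=N^2+nP\ge(1+n/c')N^2$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{main}$]
By assumption, the tuple of Lemma~\ref{quantum} has the form \eqref{mix} with $(p_i)_{i=1}^n\in\Cl_n(\epsilon')$. Using \eqref{gamma}, and then Lemma~\ref{classical} for each $l$, we obtain
\begin{align*}
nr=\sum_i\Tr\rho_i\gamma(u_i)&=\sum_l\Tr\sigma_l\,\gamma\Bigl(\sum_ip_i(l)u_i\Bigr)\\
&\le\sum_l\Bigl\|\sum_ip_i(l)u_i\Bigr\|\le R(c')\sum_{l,i}p_i(l)=nR(c').
\end{align*}
Thus $R((n-1)c)\le R(c')$, that is, $(n-1)c\le c'$.
\end{proof}

In particular, for $n\ge3$ the tuple of Lemma~\ref{quantum} is a concrete element of $\CQ_n(\epsilon)\setminus\EC_n(\epsilon)$.

\begin{proof}[Proof of Theorem~$\ref{lower}$]
Put $x=e^\epsilon-1$ and $y=(e^{\epsilon'}-1)/x$. Then $2c=x^2/(x+1)$ and $2c'=x^2y^2/(xy+1)$, so Theorem~\ref{main} reads
\begin{equation}\label{xy}
(x+1)y^2\ge(n-1)(xy+1).
\end{equation}
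Since $a_{n,1}(x)=4(x+1)$ and $4(n-1)\ge2n\ge n+2$, it follows that
\[
a_{n,1}(x)y^2-(n+2)xy-2n\ge0.
\]
The roots of this quadratic in $y$ are $f_{n,1}(x)$ and a negative number. As $y>0$, we conclude that $y\ge f_{n,1}(x)\ge F_n(x)$.
\end{proof}

Inequality \eqref{xy} also yields \eqref{bounds}. Replacing $xy+1$ by $xy$ gives $y\ge(n-1)(1-e^{-\epsilon})$. Theorem~\ref{main} implies $y\ge1$, so we may instead replace $xy+1$ by $x+1$, which gives $y^2\ge n-1$. The upper bound in \eqref{bounds} is Theorem~\ref{upper}.

\section{Proof of Theorem~\ref{fisher}}\label{pf-fisher}

Here we use one standard fact, the data processing inequality $J_\theta(\Lambda(\rho),\Lambda(\sigma))\le J_\theta(\rho,\sigma)$ for CPTP maps $\Lambda$ \cite{Petz}. The classical half of the proof is the extreme point argument of \cite{KOV,Y1}, without the linear program. The quantum half needs no limit, because the tuple of Lemma~\ref{quantum} attains the supremum. That the supremum is attained was first shown in \cite{Y2}.

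\begin{proof}[Proof of Theorem~$\ref{fisher}$]
On $(0,\infty)^n$, consider the convex, positively homogeneous function
\[
\phi(v)=\avg_{i\ne j}\frac{(v_i-v_j)^2}{(1-\theta)v_i+\theta v_j}-\frac{L_n}{n}\sum_iv_i.
\]
At a vertex of the cube $[1,e^\epsilon]^n$ with $k$ entries equal to $e^\epsilon$,
\[
n\phi(v)=\frac{(e^\epsilon+1)K}{n-1}k(n-k)-L_n(ke^\epsilon+n-k)\le0.
\]
For $k\le n/2$ this holds by the definition of $L_n$, and for $k>n/2$ it follows from the case $n-k$. Hence $\phi\le0$ on the cube and on its positive multiples. If $(p_i)_{i=1}^n\in\Cl_n(\epsilon)$, these multiples contain every non-zero vector $(p_1(l),\ldots,p_n(l))$. Summing over $l$ gives $\avg_{i\ne j}J_\theta(p_i,p_j)\le L_n$.

For equality, fix a maximizing $k$, take as outcomes the vertices $v$ with $k$ entries equal to $e^\epsilon$, and let $p_i(v)$ be proportional to $v_i$. By symmetry, the normalizing constant is independent of $i$, and $J_\theta(p_i,p_j)$ is the same for all $i\ne j$. This common value is $L_n$, since $\phi$ vanishes at these vertices. Thus $M_n^\Cl=L_n$, with either the minimum or the average, and data processing gives $M_n^\EC=M_n^\Cl$.

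Any two members of a tuple in $\CQ_n(\epsilon)$ form an element of $\EC_2(\epsilon)$ by Theorem~\ref{upper}. Hence $M_n^\CQ\le L_2=K$. Conversely, take the tuple of Lemma~\ref{quantum} and $i\ne j$. Put $w=r((1-\theta)u_i+\theta u_j)$ and $\delta^2=r^2\|u_i-u_j\|^2=2nr^2/(n-1)$. The definition of $r$ gives $1-r^2=\delta^2/(2c)$, and \eqref{gamma} gives $(I+\gamma(w))^{-1}=(I-\gamma(w))/(1-\|w\|^2)$. Therefore
\[
J_\theta(\rho_i,\rho_j)=\frac{\delta^2}{1-\|w\|^2}
=\frac{\delta^2}{1-r^2+\theta(1-\theta)\delta^2}
=\frac{2c}{1+2c\,\theta(1-\theta)}=K.
\]

Finally, for the maximizing $k$,
\[
\frac{L_n}{K}=\frac{n-k}{n-1}\cdot\frac{ke^\epsilon+k}{ke^\epsilon+n-k}.
\]
Each factor is at most $1$, and both equal $1$ only if $k=1$ and $n=2$.
\end{proof}

\section{Conclusion}

The separation of $\EC_n(\epsilon)$ from $\CQ_n(\epsilon)$, together with its quantitative form, follows from a single linear test. The concluding section of \cite{Y1} asks whether the two bounds on $\epsilon_{\inf}$ can be improved. By \eqref{bounds}, the lower bound can be improved for $n\ge3$, whereas the upper bound $n-1$ cannot be replaced by any smaller constant independent of $\epsilon$.

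We have not determined $\epsilon_{\inf}$ exactly for $n\ge3$. Moreover, our states have dimension $2^n$, while those behind the lower bound in \cite{Y1} have dimension $n$. This is immaterial for the theorems above, but it would be interesting to know the best bound in a fixed dimension.

\end{document}
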